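\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\HH}{\mathbb H}
\newcommand{\MM}{\mathbb M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact and asymptotically most powerful tests\\ for a monotone hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing, from possibly censored data, the hypothesis that a hazard is nondecreasing on an interval. We construct a single test that has level $\alpha$ for every sample size under all nondecreasing hazards, and whose power is asymptotically that of the most powerful test designed for the true alternative. This holds uniformly over H\"older classes of any order $\beta>1$, provided that the derivatives of order less than $\beta$ have no common zero. The condition is shown to be necessary. Near hazards that are flatter than order $\beta$, the detectable distance to the hypothesis changes from $n^{-1/2}$ to $n^{-\beta/(2\beta+1)+o(1)}$, and the same test attains this exponent. The usual tests calibrated at the exponential distribution lose at least a factor of order $\log n$ in sample size.
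\end{abstract}

\section{Introduction}
\label{section:intro}
Whether a device or an organism ages is a question about the monotonicity of its hazard rate. Estimators under a monotonicity restriction are classical, and before using them one would like to test the restriction. The null hypothesis is then a large one. It contains the exponential distributions, at which all constraints are active, but also hazards that increase steeply nearly everywhere.

In the early work \cite{PP,BD}, exponentiality is the null hypothesis. Monotonicity itself is the null hypothesis in \cite{GH,Durot,DW}, where the exponential distribution serves as least favourable case. This protects the level, but gives little power against a short decreasing stretch in an otherwise increasing hazard. Hall and Van Keilegom \cite{HvK} and Groeneboom and Jongbloed \cite{GJtest} therefore resample from a smooth monotone estimate. The boundary corrected estimates in \cite{GJ}, the starting point of the present paper, were developed for that purpose. The bootstrap of \cite{GJtest} is justified there for a fixed hazard with a positive continuous derivative, and its validity for a constant hazard is left open. For exponential samples of size $50$ and nominal level $0.1$, Table 5 of \cite{GJtest} reports rejection probabilities $0.213$ for this test and $0.437$ for that of \cite{HvK}. The question behind this line of work is how much power one has to give up in order to control the level over the whole hypothesis.

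The optimality theory for tests of monotonicity has mostly been developed for regression and white noise, and it concerns the worst case over a smoothness class. Minimax results for supremum distances, which involve a logarithmic factor, are given in \cite{DS,BHL,ABD}. The tests of \cite{Chet} discard constraints that are clearly inactive, and are also rate optimal in the minimax sense. For integral distances, \cite{JN} shows that testing monotonicity is as hard as estimating the function, up to logarithms. These results suggest that any one test must fall well short of the \emph{power envelope}, the power attainable by someone who is told the alternative in advance.

In this paper we show that, for smooth hazards without very flat points, asymptotically no power has to be given up. In section \ref{section:envelope} the envelope is bounded by $\Phi(\sqrt n\,d(h)-z_\alpha)+o(1)$, where $d(h)$ is an information distance from the hazard $h$ to the hypothesis. In section \ref{section:test} we construct a test that has finite sample level $\alpha$ under all nondecreasing hazards, smooth or not, and under all censoring distributions. Our main result, Theorem \ref{th:main}, states that this test attains the envelope uniformly over hazards of H\"older smoothness $\beta$ whose derivatives of order less than $\beta$ do not become small simultaneously. The test does not depend on $\beta$, nor on the number, location or shape of the decreasing stretches. As in \cite{GJ}, we need a smooth estimate whose derivative behaves well up to the boundary. We use it, however, to choose the test statistic, and not to approximate its null distribution. We are not aware of an earlier test of the nonparametric hypothesis of monotonicity, in this or a related model, that has been shown to attain the envelope.

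In section \ref{section:flat} we prove that the condition on the derivatives is exactly the right one: if it fails at a monotone hazard, no test attains the envelope on any neighbourhood of that hazard. If the hazard has a point that is flatter than order $\beta$, the detectable distance even increases from $n^{-1/2}$ to $n^{-\beta/(2\beta+1)+o(1)}$, and our test attains this exponent as well. In section \ref{section:exponential} we show that the ordering property by which one proves the exponential distribution to be least favourable always costs a factor of order at least $\log n$ in sample size.

Several ingredients are borrowed. That a convex hypothesis is best tested by means of its point closest to the alternative is an old principle; see \cite{GJN}, and \cite{WR} for monotone probability mass functions. Choosing a statistic on one part of the data and evaluating it on the other goes back at least to \cite{Cox}; see \cite{Bickel} for the use of a vanishing fraction and \cite{LKSS} for a recent application to testing. Thinning a point process to a Poisson process is used for residual analysis in \cite{CSV}. Our smooth estimate is of the type introduced in \cite{Nem,DKM}, and the proof of Theorem \ref{th:rate} adapts the moment matching method of \cite{LNS,JN}.

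\section{The isotonic projection of the hazard and the power envelope}
\label{section:envelope}
We choose the unit of time so that the interval of interest is $[0,1]$. Let $X_1,\dots,X_n$ be independent lifetimes with $P(X_i>x)=e^{-H(x)}$ for $x\in[0,1]$, where $H(x)=\int_0^xh$ and $h\ge0$ is integrable. They are censored by i.i.d.\ variables $C_i\le1$, independent of the lifetimes, with $P(C_i=1)>0$. We call $C_i\equiv1$ the uncensored case. We observe $Z_i=X_i\wedge C_i$ and $\Delta_i=1\{X_i\le C_i\}$, and write
$$
y_h(x)=P_h(Z_i\ge x)=e^{-H(x)}P(C_i\ge x).
$$
In asymptotic statements the censoring distribution is fixed. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\cM$ be the set of nondecreasing hazards on $[0,1]$, and fix $\alpha\in(0,\tfrac12]$. A possibly randomized test $\phi$ has \emph{level} $\alpha$ if $E_h\phi\le\alpha$ for all $h\in\cM$. The power envelope is
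$$
\pi_n(h)=\sup\{E_h\phi:\phi\text{ has level }\alpha\},
$$
so the test may here be chosen with knowledge of $h$ and of the censoring distribution. We call a sequence of level $\alpha$ tests $\phi_n$ \emph{efficient on} a class $\cH$ if for each $\epsilon>0$
\begin{equation}
\label{eq:efficient}
\sup\bigl\{\pi_n(h)-E_h\phi_n:\ h\in\cH,\ \pi_n(h)\ge\alpha+\epsilon\bigr\}\longrightarrow0,
\end{equation}
where $\sup\emptyset=0$. Such tests are asymptotically uniformly most powerful against all alternatives in $\cH$ at which any test has nontrivial power.

For $\beta\ge1$, let $k$ always denote the largest integer \emph{strictly} smaller than $\beta$, and put
$$
|f|_\beta=\max\left\{\max_{0\le j\le k}\|f^{(j)}\|_\infty,\ \sup_{x\ne x'}\frac{|f^{(k)}(x)-f^{(k)}(x')|}{|x-x'|^{\beta-k}}\right\}.
$$
For functions on $[0,1]$ this norm is nondecreasing in $\beta$. We use the classes
\begin{align*}
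\cH(\beta,L)&=\{h:\ |h|_\beta\le L,\ h\ge1/L\},\\
\cH^*(\beta,L)&=\Bigl\{h\in\cH(\beta,L):\ \max_{1\le j\le k}|h^{(j)}(x)|\ge1/L\text{ for all }x\in[0,1]\Bigr\},\qquad\beta>1.
\end{align*}
By compactness, every positive nonconstant real analytic hazard on $[0,1]$ belongs to some $\cH^*(\beta,L)$, together with a $|\cdot|_\beta$-ball around it. The distance of $h$ to the hypothesis is defined by
\begin{equation}
\label{eq:distance}
d(h)^2=\min_{g\in\cM}\int_0^1\{h(x)-g(x)\}^2\,\frac{y_h(x)}{h(x)}\,dx.
\end{equation}

The minimizer is a weighted isotonic projection. Let $\omega$ be a measurable weight on $[0,1]$, bounded away from zero and infinity, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\omega)$. For a Lipschitz function $f$, consider the continuous cusum diagram $x\mapsto(\int_0^x\omega,\int_0^xf\omega)$. The set of $x$ at which it lies strictly above its greatest convex minorant is a union of disjoint open intervals, the \emph{blocks} of $f$. Let $g$ be equal to the $\omega$-weighted mean of $f$ on each block, and to $f$ elsewhere. Then $g$ is almost everywhere the slope of the minorant, and it is the projection of $f$ on the nondecreasing functions in $L_2(\omega)$; see, e.g., \cite{GJiso}. We call $r=f-g$ the \emph{residual} of $f$.

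\begin{lemma}
\label{lem:proj}
Let $f$ and $\tilde f$ be Lipschitz functions with residuals $r$ and $\tilde r$ for the same weight. Then:
\begin{enumerate}
\item[(i)] For each block $B$ of $f$ we have $\int_Br\omega=0$, and $\int_Brp\,\omega\le0$ for all nondecreasing integrable $p$.
\item[(ii)] $\|r\|_\infty^3\le8|f|_1\int_0^1r(x)^2\,dx$.
\item[(iii)] $\|\tilde r-r\|^2\le\langle\tilde r-r,\tilde f-f\rangle$.
\item[(iv)] An open interval on which $f$ is strictly decreasing lies within one block, and there is no block on which $f$ is nondecreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $B=(u,v)$, then $R(x)=\int_u^xr\omega$ is the height of the diagram above its minorant. So $R\ge0$, $R(v)=0$, and $\int_Brp\,\omega=-\int_BR\,dp\le0$ for bounded $p$. The general case follows by truncation.

(ii) On each block, $r$ is Lipschitz with constant $|f|_1$ and has a zero. If $|r(x)|=t$, then $|r|\ge t/2$ on an interval of length $t/(2|f|_1)$ between $x$ and this zero.

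(iii) Let $\tilde g=\tilde f-\tilde r$. By (i), $\langle\tilde r-r,\tilde g-g\rangle=-\langle\tilde r,g\rangle-\langle r,\tilde g\rangle\ge0$.

(iv) Where the diagram is strictly concave, each point lies strictly above a chord, and hence above the minorant. If the diagram were convex on a block, it would not lie above the chord over that block.
\end{proof}

We also note that, if $f'\le-a<0$ on an interval $J$ and $p$ is nondecreasing, the values of $f-p$ at $x,x'\in J$ differ by at least $a|x-x'|$. Therefore
\begin{equation}
\label{eq:slope}
\int_J\{f(x)-p(x)\}^2\,dx\ge a^2|J|^3/12.
\end{equation}
The next lemma is the usual expansion of the likelihood.

\begin{lemma}
\label{lem:LAN}
Let $h_n\in\cH(1,L)$, $\|u_n\|_\infty\to0$ and $n\int u_n^2h_ny_{h_n}\to\tau^2<\infty$. Put
$$
\MM_n(u)=\sum_{i=1}^n\Bigl\{\Delta_iu(Z_i)-\int_0^{Z_i}uh_n\Bigr\}.
$$
Under $h_n$, the log likelihood ratio of $(1+u_n)h_n$ with respect to $h_n$ is $\MM_n(u_n)-\tfrac12\tau^2+o_P(1)$, and $\MM_n(u_n)$ converges in distribution to $N(0,\tau^2)$. In particular, the two sequences of laws are mutually contiguous.
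\end{lemma}
\begin{proof}
The log likelihood ratio equals $\MM_n(u_n)+\sum_i\Delta_i\{\log(1+u_n(Z_i))-u_n(Z_i)\}$. The last sum is $-(\tfrac12+o(1))\sum_i\Delta_iu_n(Z_i)^2$, where $\sum_i\Delta_iu_n(Z_i)^2$ has mean $\tau^2+o(1)$ and variance $O(\|u_n\|_\infty^2)$. The terms of $\MM_n(u_n)$ are independent, centered and bounded by $(1+L)\|u_n\|_\infty$, with total variance $n\int u_n^2h_ny_{h_n}$. So Lindeberg's theorem applies.
\end{proof}

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{lemma}
\label{lem:NP}
Let $h_n\in\cH(1,L)$ and $\sqrt n\,d(h_n)\to\mu\in[0,\infty]$, and let $\phi_n$ have level $\alpha$. Then
$$
\limsup_{n\to\infty}E_{h_n}\phi_n\le\Phi(\mu-z_\alpha).
$$
Let $g_n$ be the minimizer in \eqref{eq:distance} for $h_n$, and $\ell_n$ the log likelihood ratio of $g_n$ with respect to $h_n$. If $0<\mu<\infty$ and $E_{h_n}\phi_n\to\Phi(\mu-z_\alpha)$, then $\phi_n-\phi_n^*\to0$ in $P_{h_n}$-probability, where
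\begin{equation}
\label{eq:NPtest}
\phi_n^*=1\{\ell_n<\tfrac12\mu^2-\mu z_\alpha\}.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $\mu<\infty$. By Lemma \ref{lem:proj}(ii), Lemma \ref{lem:LAN} applies to $u_n=g_n/h_n-1$, with $\tau=\mu$. If $\mu=0$, the total variation distance between the two laws tends to zero, which gives the bound. If $\mu>0$, then $\ell_n$ is asymptotically $N(-\tfrac12\mu^2,\mu^2)$ under $h_n$ and, by Le Cam's third lemma, $N(\tfrac12\mu^2,\mu^2)$ under $g_n$. Hence $E_{h_n}\phi_n^*\to\Phi(\mu-z_\alpha)$ and $E_{g_n}\phi_n^*\to\alpha$. With $a=\tfrac12\mu^2-\mu z_\alpha$ we get
\begin{align*}
0\le E_{h_n}|\phi_n^*-\phi_n|\,|1-e^{\ell_n-a}|
&=E_{h_n}(\phi_n^*-\phi_n)-e^{-a}E_{g_n}(\phi_n^*-\phi_n)\\
&\le\Phi(\mu-z_\alpha)-E_{h_n}\phi_n+o(1).
\end{align*}
Both statements follow, since the limit distribution of $\ell_n$ has no atom at $a$.
\end{proof}

As an illustration, consider the family used in the simulations of \cite{HvK,GJtest,GJ}:
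\begin{equation}
\label{eq:family}
h_t(x)=\tfrac12+\tfrac52\left\{(x-\tfrac34)^3+(\tfrac34)^3\right\}-tx^2,\qquad0\le t\le\tfrac14,
\end{equation}
where $t$ is minus the parameter of those papers. Since $h_t'''=15$, the family lies in a class $\cH^*(4,L)$. Up to an additive constant, $h_t(x)=\tfrac52\{(x-\xi)^3-u^2(x-\xi)\}$, where $\xi\to\tfrac34$ and $u^2\sim\tfrac35t$ as $t\downarrow0$. For small $t$ and constant weight the only block is $(\xi-u,\xi+u)$. Integrating the squared residual gives, in the uncensored case,
\begin{equation}
\label{eq:familydist}
d(h_t)^2\sim\frac{20}{21}\left(\frac{3t}5\right)^{7/2}\frac{y_{h_0}(3/4)}{h_0(3/4)},\qquad t\downarrow0.
\end{equation}
So no level $\alpha$ test has nontrivial power if $t=o(n^{-2/7})$. Note that the least favourable null hazard is constant on a short interval and is not differentiable, although $h_t$ is a polynomial.

\section{A test based on a smooth estimate of the hazard}
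\label{section:test}
Let $n\ge8$ (for smaller $n$ we do not reject), and put
$$
m=\lfloor n/\log n\rfloor,\qquad\eta=m^{-1/2}\log n,\qquad\eps=\alpha/\log n.
$$
The first $m$ observations form the \emph{pilot sample}, the other ones the \emph{main sample}.

We first remove the randomness of the number at risk. Let $\hat y(x)$ be the fraction of the pilot sample with $Z_i\ge x$, let $Y(x)$ be the number of observations in the main sample with $Z_i\ge x$, and define
$$
q(x)=(n-m)\{\hat y(x)-2\eta\}_+.
$$
Using independent standard uniform variables $U_i$, we \emph{retain} an observation $Z_i$ of the main sample if $\Delta_i=1$ and $U_iY(Z_i)\le q(Z_i)$.

\begin{lemma}
\label{lem:thin}
On an extension of the probability space there is a point process $\Pi$ on $[0,1]$ which, given the pilot sample, is a Poisson process with intensity $qh$, and which equals the set of retained points on the event $\{Y\ge q\text{ on }[0,1]\}$. With probability at least $1-4\exp\{-2(\log n)^2\}$ this event occurs and $\|\hat y-y_h\|_\infty\le\eta$.
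\end{lemma}
\begin{proof}
Condition on the pilot sample, and reveal $U_i$ at time $Z_i$. The retained points form a counting process with predictable intensity $(Y\wedge q)h$. Take an independent Poisson process on $[0,1]\times[0,n]$ with intensity $h(x)\,dx\,du$, and add the first coordinates of its points with $Y(x)<u\le q(x)$. The result $\Pi$ is a simple point process with intensity $(Y\wedge q)h+(q-Y)_+h=qh$. A simple point process with deterministic intensity is a Poisson process (Watanabe's theorem, \cite{Bremaud}, Chapter II). If $Y\ge q$, no points are added.

By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} and $n-m\ge m$, each of $\hat y$ and $Y/(n-m)$ is uniformly within $\eta$ of $y_h$, except with probability $2e^{-2m\eta^2}$. If both are, then $Y\ge q$.
\end{proof}

Next we estimate the hazard. Let $\HH_m$ be the Nelson--Aalen estimator of the pilot sample, viewed as a measure. We say that a function $f$ \emph{fits} if
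\begin{equation}
\label{eq:fit}
\Bigl|\int_If(x)\,dx-\HH_m(I)\Bigr|\le\eta|I|^{1/2}\quad\text{for all }I=\Bigl(\frac{j-1}K,\frac jK\Bigr],\quad1\le j\le K\le\sqrt n.
\end{equation}
We take a smoothest function that fits. Precisely, let $\hat\beta$ be the largest multiple of $1/n$ in $[1,n]$ for which some polynomial $f$ with rational coefficients and $|f|_{\hat\beta}\le\log n$ fits. Let $\tilde h$ be the first such polynomial in a fixed enumeration, and put $\tilde h\equiv1$ if there is no such $\hat\beta$. The enumeration only serves to make the choice measurable. The following lemma is proved in the appendix.

\begin{lemma}
\label{lem:pilot}
Let $\beta>1$. With probability tending to one, uniformly in $h\in\cH(\beta,L)$,
$$
\sup_{x\in[0,1]}|\tilde h^{(j)}(x)-h^{(j)}(x)|\le C(\log n)^{3/2}\,n^{-(\beta-j)/(2\beta+1)},\qquad0\le j\le k.
$$
\end{lemma}

We can now define the test $\psi_n$. It does not reject unless $q(1)>0$, $\min\tilde h>0$ and $Y\ge q$ on $[0,1]$. If these conditions hold, let $\tilde g$ be the isotonic projection and $\tilde r$ the residual of $\tilde h$ for the weight $\omega=q/n$. Define
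$$
s=\tilde r/\tilde g,\qquad S=\sum s(Z_i),\qquad\hat V=\sum s(Z_i)^2,
$$
where the sums are over the retained points. The test rejects if
\begin{equation}
\label{eq:test}
S>\max\left\{z_{\alpha-2\eps}\bigl(\hat V/(1-\eps)\bigr)^{1/2},\ \eps^{-2}\|s\|_\infty\right\}.
\end{equation}

\begin{thm}
\label{th:main}
The tests $\psi_n$ and the envelope $\pi_n$ have the following properties, for all $\beta>1$ and $L\ge1$.
\begin{enumerate}
\item[(i)] $E_h\psi_n\le\alpha$ for every $n$, every $h\in\cM$ and every censoring distribution.
\item[(ii)] Uniformly in $h\in\cH(1,L)$,
$$
\pi_n(h)=\Phi\bigl(\sqrt n\,d(h)-z_\alpha\bigr)+o(1).
$$
\item[(iii)] The sequence $\psi_n$ is efficient on $\cH^*(\beta,L)$. Equivalently, for each $\epsilon>0$,
$$
E_h\psi_n=\Phi\bigl(\sqrt n\,d(h)-z_\alpha\bigr)+o(1),
$$
uniformly over all $h\in\cH^*(\beta,L)$ with $\sqrt n\,d(h)\ge\epsilon$.
\item[(iv)] $E_h\psi_n\to1$, uniformly over all $h\in\cH(\beta,L)$ with $d(h)\ge(\log n)^2n^{-\beta/(2\beta+1)}$.
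\end{enumerate}
\end{thm}

At first sight (iii) is implausible. The residual of $h$ has norm of order $n^{-1/2}$, and it has to be estimated with a smaller error, from $o(n)$ observations. The explanation is that residuals have mean zero on blocks, so that only the \emph{oscillation} of $e=\tilde h-h$ within blocks matters, and the blocks are short. To make this precise, let $r$ be the residual of $h$ for the weight $\omega=q/n$, and define
$$
\sigma=\|r\|+\|\tilde r\|,\qquad\kappa^2=\sum_B|B|\sup_{x,x'\in B}|e(x)-e(x')|^2,
$$
where the sum runs over the blocks of $h$ and the blocks of $\tilde h$.

\begin{lemma}
\label{lem:power}
Let $h=h_n\in\cH(1,L)$ and $\sqrt n\,d(h_n)\to\mu\in(0,\infty]$. Let the test be computed with any Lipschitz function $\tilde h$, determined by the pilot sample, such that $|\tilde h-h|_1\to0$ and $\kappa/\sigma\to0$ in probability. Then its power is at least $\Phi(\mu-z_\alpha)-o(1)$.
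\end{lemma}
\begin{proof}
There are sets of pilot samples, with probability tending to one, on which $|\tilde h-h|_1$, $\kappa/\sigma$ and $\|\omega/y_h-1\|_\infty$ tend to zero uniformly. We condition on a pilot sample in these sets. By Lemma \ref{lem:thin} we may replace the retained points by $\Pi$. The functions $h$, $\tilde h$, $\tilde g$ and $\omega$ are bounded away from zero and infinity. Since $\|r\|$ and $d=d(h)$ are the distances of $h$ to the same cone in equivalent norms,
\begin{equation}
\label{eq:rd}
\|r\|\asymp d\ge cn^{-1/2}.
\end{equation}

Let $f$ be one of the functions $r$, $\tilde r$, $s$. It vanishes outside the blocks of $h$, or of $\tilde h$, and has weighted mean zero on each of these. Subtracting a constant from $e$ on each block and using $\omega\le1$, we find
\begin{equation}
\label{eq:osc}
|\langle f,e\rangle|\le\|f\|\,\kappa.
\end{equation}
Lemma \ref{lem:proj}(iii) now gives $\|\tilde r-r\|^2\le\sigma\kappa=o(\sigma^2)$. Since $\sigma\le2\|r\|+\|\tilde r-r\|$, this implies
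\begin{equation}
\label{eq:stable}
\|\tilde r-r\|=o(\|r\|).
\end{equation}
Put $D^2=\int\tilde r^2\omega/\tilde g$, so that $D\asymp d$. Because $\langle s,\tilde g\rangle=0$, we have $\langle s,\tilde h\rangle=D^2$. Hence, by \eqref{eq:osc}, the mean and variance of $S$ are
$$
ES=n\langle s,h\rangle=nD^2(1+o(1)),\qquad V=n\int\tilde r^2h\omega/\tilde g^2\asymp nD^2.
$$
By Lemma \ref{lem:proj}(ii), $\|s\|_\infty\le Cd^{2/3}$, and so $V/\|s\|_\infty^2\ge cnd^{2/3}\ge cn^{2/3}$. It follows that $(S-ES)/\sqrt V$ is asymptotically standard normal. Since $\hat V$ has mean $V$ and variance at most $\|s\|_\infty^2V$, it also follows that the right side of \eqref{eq:test} is $(z_\alpha+o_P(1))\sqrt V$.

It remains to show that $\liminf ES/\sqrt V\ge\mu$. This is clear if $\mu=\infty$. If $\mu<\infty$, then $\|\tilde r\|_\infty\to0$, so $\tilde g/h\to1$ uniformly and $V\sim nD^2$. Moreover, by \eqref{eq:stable},
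$$
D^2\sim\int r^2y_h/h\ge d^2,
$$
where the inequality holds because $h-r\in\cM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) The argument applies to any Lipschitz $\tilde h$ determined by the pilot sample. Condition on the pilot sample. By Lemma \ref{lem:thin} it suffices to bound the probability of \eqref{eq:test} when the sums are over $\Pi$. If $s\equiv0$ there is no rejection, so we may rescale and assume $\|s\|_\infty=1$. On each block of $\tilde h$ the function $\tilde g$ is a positive constant. Lemma \ref{lem:proj}(i) therefore yields
$$
ES=\int shq\le0\qquad\text{for every }h\in\cM.
$$
Let $V=\int s^2hq$ be the variance of $S$. If $V<\eps^{-3}$, Chebyshev's inequality gives $P(S>\eps^{-2})\le\eps\le\alpha$. If $V\ge\eps^{-3}$, it gives $P(\hat V<(1-\eps)V)\le1/(\eps^2V)\le\eps$. Outside the latter event, rejection implies $S-ES>z_{\alpha-2\eps}\sqrt V$. The Berry--Esseen inequality for compound Poisson variables \cite{Michel} states that the distribution function of $(S-ES)/\sqrt V$ differs from $\Phi$ by at most $V^{-3/2}\int|s|^3hq$, and this is at most $V^{-1/2}\le\eps$. The rejection probability is thus at most $\eps+(\alpha-2\eps)+\eps=\alpha$.

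For the other parts it suffices, by passing to subsequences, to consider sequences $h=h_n$ with $\sqrt n\,d(h_n)\to\mu\in[0,\infty]$. The upper bounds are given by Lemma \ref{lem:NP}.

(ii) If $\mu=0$, use the test that is identically $\alpha$. If $\mu>0$, use the test above with $h_n$ in place of $\tilde h$. It has level $\alpha$ by the proof of (i), and Lemma \ref{lem:power} applies with $\kappa=0$.

(iii) Here $\mu>0$. We verify the conditions of Lemma \ref{lem:power} on the events of Lemmas \ref{lem:thin} and \ref{lem:pilot}. On these events $|\tilde h-h|_1\to0$, and \eqref{eq:rd} holds. Divide $[0,1]$ into $K$ equal pieces, with $K=K(\beta,L)$ so large that each of $h',\dots,h^{(k)}$ varies by at most $1/(4L)$ on each piece. Let $f$ be $h$ or $\tilde h$, with residual $r_f$. For large $n$ there is, for each piece, an index $j\in\{1,\dots,k\}$ such that
\begin{equation}
\label{eq:type}
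|f^{(j)}|\ge1/(2L)\quad\text{on this piece}.
\end{equation}
By Rolle's theorem, $f'$ has at most $k-1$ zeros on each piece, so the set $\{f'<0\}$ has at most $Kk$ components. By Lemma \ref{lem:proj}(iv), $f$ has at most $Kk$ blocks.

A block $B$ contains an interval $J$ of length $|B|/K$ lying in one piece. Take $j$ as in \eqref{eq:type} and $t=|J|/(j+1)$. For $x$ in the first subinterval of length $t$ of $J$, the $j$th difference of $r_f$ with step $t$ equals $t^jf^{(j)}(\zeta)$ for some $\zeta\in J$. The Cauchy--Schwarz inequality gives
$$
\frac{t^{2j}}{4L^2}\le\Bigl\{\sum_{i=0}^j(-1)^i\binom jir_f(x+it)\Bigr\}^2\le4^j\sum_{i=0}^jr_f(x+it)^2.
$$
Integrating over $x$, we obtain $|B|^{2k+1}\le C\sigma^2$. As the number of blocks is bounded, it follows that $\kappa\le C\|e'\|_\infty\sigma^{3/(2k+1)}$. Using $\sigma\ge cn^{-1/2}$ and Lemma \ref{lem:pilot}, we get
$$
\frac\kappa\sigma\le C\|e'\|_\infty\,\sigma^{-(2k-2)/(2k+1)}
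\le C(\log n)^{3/2}\,n^{\frac{k-1}{2k+1}-\frac{\beta-1}{2\beta+1}}.
$$
This tends to zero, because $k<\beta$ and $x\mapsto(x-1)/(2x+1)$ is strictly increasing.

(iv) Now $\mu=\infty$. By Lemma \ref{lem:pilot} and \eqref{eq:rd}, we have $|\tilde h-h|_1\to0$ and $\kappa\le\sqrt8\,\|e\|_\infty=o(\sigma)$ with probability tending to one. So Lemma \ref{lem:power} applies.
\end{proof}

\begin{remark}
For the family \eqref{eq:family}, Theorem \ref{th:main} and \eqref{eq:familydist} give the limiting power of $\psi_n$ on the scale $t\asymp n^{-2/7}$. No level $\alpha$ test does better, even if it is designed for one value of $t$ in this particular family.
\end{remark}

\begin{remark}
The test is randomized, but asymptotically the randomization has no effect on the decision. By Lemma \ref{lem:NP}, if $h_n\in\cH^*(\beta,L)$ and $\sqrt n\,d(h_n)\to\mu\in(0,\infty)$, then $\psi_n$ agrees with the likelihood ratio test \eqref{eq:NPtest} with probability tending to one.
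\end{remark}

\begin{remark}
Part (i) holds for any pilot size, any $\eta\ge0$, any $\eps\in(0,\alpha/2)$ and any Lipschitz pilot estimate. Our choices were made for the asymptotic theory, and we make no claim about their power in small samples.
\end{remark}

\section{Hazards with a flat point}
\label{section:flat}
Let $\beta>1$, and let $h_0$ now be any positive nondecreasing hazard with $|h_0|_\beta<\infty$. By a \emph{ball} we mean a set $\{h:|h-h_0|_\beta<\rho\}$ with $0<\rho\le h_0(0)/2$. The first result of this section says that $\psi_n$ is efficient near $h_0$ whenever any test is.

\begin{thm}
\label{th:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The derivatives $h_0^{(j)}$, $1\le j<\beta$, have no common zero in $[0,1]$.
\item[(ii)] The sequence $\psi_n$ is efficient on some ball.
\item[(iii)] Some sequence of level $\alpha$ tests is efficient on some ball.
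\end{enumerate}
\end{thm}
\begin{proof}
If (i) holds, a small ball lies in some $\cH^*(\beta,L)$. So (i) implies (ii), which implies (iii). Now suppose that $\phi_n$ is efficient on a ball and that $\xi$ is a common zero. We construct three contiguous alternatives whose most powerful tests cannot all agree.

By Taylor's formula, $|h_0'(x)|\le L_0|x-\xi|^{\beta-1}$, where $L_0=|h_0|_\beta$. Let $w=n^{-1/(2\beta+1)}$. For an infinitely differentiable function $\varphi$ on $\mathbb R$ with compact support, put
$$
T_n\varphi(x)=w^\beta\varphi((x-\xi)/w).
$$
Then $|T_n\varphi|_\beta$ and $n\int(T_n\varphi)^2$ are bounded in $n$. Choose $\varphi$ with $\varphi'(0)<0$, scaled so that $|T_n\varphi|_\beta<\rho/2$ for all $n$. There is a compact interval $J$ of positive length on which $\varphi'(t)+L_0|t|^{\beta-1}<0$, and such that $J_n=\xi+wJ\subset(0,1)$ for large $n$. Let $\varphi_0=0$, and let $\varphi_1,\varphi_2$ be nonzero smooth functions with disjoint supports in the interior of $J$. We scale them so that $|T_n\varphi_i|_\beta<\rho/2$ and the inequality on $J$ also holds for $\varphi+\varphi_i$. The hazards
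$$
h_{ni}=h_0+T_n(\varphi+\varphi_i),\qquad i=0,1,2,
$$
lie in the ball and have derivative at most $-cw^{\beta-1}$ on $J_n$. By \eqref{eq:slope} we have $nd(h_{ni})^2\ge c$, and comparison with $h_0$ gives $nd(h_{ni})^2\le C$. Along a subsequence, $\sqrt n\,d(h_{ni})\to\mu_i\in(0,\infty)$.

Let $g_{ni}$ be the minimizer in \eqref{eq:distance} for $h_{ni}$, let $r_{ni}=h_{ni}-g_{ni}$, and let $\ell_{ni}$ and $\phi_{ni}^*$ be as in Lemma \ref{lem:NP}. Both $h_{ni}-h_0$ and $g_{ni}-h_0$ are $O(n^{-1/2})$ in $L_2$ and, by Lemma \ref{lem:proj}(ii), tend to zero uniformly. So along a further subsequence Lemma \ref{lem:LAN} applies to all six hazards, with $h_0$ as base point. Their laws are mutually contiguous with that of $h_0$, and under $h_0$
$$
\ell_{ni}=-\MM_n(r_{ni}/h_0)+c_i+o_P(1)
$$
for certain real numbers $c_i$. We may also assume that the covariances $n\int r_{ni}r_{nj}y_{h_0}/h_0$ converge. Since $\MM_n$ is linear, $(\ell_{n0},\ell_{n1},\ell_{n2})$ then converges under $h_0$ to a Gaussian vector with these limiting covariances, and with variances $\mu_i^2>0$.

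By efficiency, Theorem \ref{th:main}(ii) and Lemma \ref{lem:NP}, $\phi_n-\phi_{ni}^*\to0$ in probability under $h_{ni}$, and hence under $h_0$. So the three tests $\phi_{ni}^*$ agree with probability tending to one. Two nondegenerate jointly Gaussian variables can fall below given thresholds on almost surely the same event only if they are perfectly correlated. Consequently there are numbers $a_1,a_2$ with
$$
r_{ni}=a_ir_{n0}+o(n^{-1/2})\quad\text{in }L_2[0,1],\qquad i=1,2.
$$
By Lemma \ref{lem:proj}(iv), each $g_{ni}$ is constant on the interior of $J_n$. There $r_{ni}-r_{n0}$ therefore differs from $T_n\varphi_i$ by a constant. Choose $(b_1,b_2)\ne(0,0)$ with $b_1(a_1-1)+b_2(a_2-1)=0$. Then the distance in $L_2(J_n)$ from $T_n(b_1\varphi_1+b_2\varphi_2)$ to the constants is $o(n^{-1/2})$. But this distance is $n^{-1/2}$ times the distance in $L_2(J)$ from $b_1\varphi_1+b_2\varphi_2$ to the constants, which is positive. This contradiction shows that (iii) implies (i).
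\end{proof}

If the hazard is flatter still, the envelope is missed by a power of $n$. The proof of the following theorem is given in the appendix.

\begin{thm}
\label{th:rate}
Let $h_0$ be infinitely differentiable, and suppose that the derivatives $h_0^{(j)}$, $1\le j\le\beta$, have a common zero. Let $\gamma>\beta/(2\beta+1)$. Then, for every ball and every sequence of level $\alpha$ tests $\phi_n$, there are hazards $h_n$ in the ball with $d(h_n)\ge n^{-\gamma}$ for all large $n$ and
$$
\limsup_{n\to\infty}E_{h_n}\phi_n\le\alpha.
$$
\end{thm}

\begin{remark}
For infinitely differentiable $h_0$, let $p\le\infty$ be the smallest number such that $h_0',\dots,h_0^{(p)}$ have no common zero. For the hazard $h_0$ in \eqref{eq:family} we have $p=3$, and for a constant hazard $p=\infty$. On small balls around $h_0$ the situation is as follows. If $\beta>p$, the detectable distance is of order $n^{-1/2}$ and $\psi_n$ attains the envelope. If $\beta<p$, the detectable distance is $n^{-\beta/(2\beta+1)+o(1)}$, and $\psi_n$ attains this exponent by Theorem \ref{th:main}(iv). If $\beta=p$, no test attains the envelope; we do not determine the size of the loss in this boundary case.
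\end{remark}

\section{Tests calibrated at the exponential distribution}
\label{section:exponential}
In this section the data are uncensored. In the spirit of \cite{BD}, call a test \emph{monotone} if
\begin{equation}
\label{eq:monotone}
\phi(\chi(Z_1),\dots,\chi(Z_n))\le\phi(Z_1,\dots,Z_n)
\end{equation}
for every concave increasing bijection $\chi$ of $[0,1]$. This is the property by which one shows that constant hazards are least favourable.

The transformation replaces the empirical cumulative hazard $\HH_n$ by $\HH_n\circ\chi^{-1}$. If $\hat H_n$ is the greatest convex minorant of $\HH_n$, then $\hat H_n\circ\chi^{-1}$ is a convex minorant of the new function. So the gaps to the greatest convex minorant can only shrink, while $\HH_n(1)$ is unchanged; this is the argument for Lemma 2.1 in \cite{GJtest}. Hence the supremum statistic of \cite{Durot} and the integral statistic of \cite{GJtest}, used with exponential critical values, give monotone tests. The transformation also multiplies the normalized spacings by a nonincreasing sequence. This gives \eqref{eq:monotone} for tests that look for local increases of these spacings, as in \cite{GH,DW}, when they are applied to the failures in $[0,1]$.

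We compare such tests with $\psi_n$ on a version of \eqref{eq:family} in which the location of the dip is unknown:
$$
h_{\xi,\delta}(x)=A\left\{2+(x-\xi)^3-\delta^2(x-\xi)\right\},\qquad\xi\in[\tfrac14,\tfrac34],\quad0<\delta\le\tfrac18,
$$
where $A=A(\xi,\delta)$ is determined by $\int_0^1h_{\xi,\delta}=1$.

\begin{thm}
\label{th:exponential}
There is a constant $c_0>0$ with the following property. Let $\phi_n$ be monotone tests whose rejection probability under $h\equiv1$ is at most $\alpha+o(1)$. If $n\delta_n^7\to\infty$ and $n\delta_n^7\le c_0\log n$, then
$$
\limsup_{n\to\infty}\,\inf_\xi E_{h_{\xi,\delta_n}}\phi_n\le\alpha,\qquad\text{whereas}\qquad\lim_{n\to\infty}\,\inf_\xi E_{h_{\xi,\delta_n}}\psi_n=1.
$$
\end{thm}
\begin{proof}
Write $h=h_{\xi,\delta}$ and $\delta=\delta_n$. The expression in braces lies between $\tfrac32$ and $\tfrac52$, so $\tfrac25\le A\le\tfrac23$ and $\tfrac35\le h\le\tfrac53$. The family lies in one class $\cH^*(4,L)$. Since $h'\le-\delta^2/10$ for $|x-\xi|\le\delta/2$, \eqref{eq:slope} gives $d(h)^2\ge c\delta^7$. The statement on $\psi_n$ now follows from Theorem \ref{th:main}(iii).

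Let $G$ be the greatest convex minorant of $H$. Its derivative is $2A$ on $[\xi-\delta,\xi+\delta]$ and $h$ elsewhere, and $G$ is a convex increasing bijection of $[0,1]$. Let $Q_\xi$ be the law of $G(Z_1)$ under $h$. Taking $\chi=G^{-1}$ in \eqref{eq:monotone}, we get $E_h\phi_n\le\int\phi_n\,dQ_\xi^n$.

The cumulative hazard $H\circ G^{-1}$ of $Q_\xi$ is the identity outside the interval $J_\xi=G([\xi-\delta,\xi+\delta])$, which has length at most $4\delta$. On $J_\xi$ its derivative is $1+O(\delta^3)$. So the density $\lambda_\xi$ of $Q_\xi$, with respect to the law $Q$ of $Z_1$ for the hazard $1$, equals $1$ outside $J_\xi$ and $1+O(\delta^3)$ on $J_\xi$.

The left endpoint of $J_\xi$ is continuous in $\xi$. It is at most $\tfrac5{12}$ for $\xi=\tfrac14$, and at least $\tfrac7{12}-\tfrac53\delta$ for $\xi=\tfrac34$. For large $n$ we can therefore find $K\ge c/\delta$ values $\xi_j$ for which the intervals $J_{\xi_j}$ are disjoint. Put $\Lambda_j=\prod_{i\le n}\lambda_{\xi_j}(Z_i)$. Under $Q^n$ these variables have mean one, are uncorrelated, and have second moments at most $\exp(Cn\delta^7)$. Hence, by the Cauchy--Schwarz inequality,
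$$
\frac1K\sum_{j=1}^K\int\phi_n\,dQ_{\xi_j}^n\le\int\phi_n\,dQ^n+\bigl\{K^{-1}\exp(Cn\delta^7)\bigr\}^{1/2}.
$$
The last term tends to zero if $Cc_0<1/7$.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
There is a $c>0$ such that, with probability tending to one, $\hat y\ge c$ on $[0,1]$. On this event $\HH_m(I)-\int_Ih$ is the terminal value of a martingale (stopped when $\hat y$ drops below $c$) with jumps at most $b=1/(cm)$ and predictable variation at most $v=L|I|/(cm)$. Such a martingale exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2bx)\}$; see \cite{vdG}, Lemma 2.1. For $x=\tfrac12\eta|I|^{1/2}$ and $|I|\ge n^{-1/2}$, this is at most $2\exp\{-c'(\log n)^2\}$. There are at most $n$ intervals in \eqref{eq:fit}. So, with probability tending to one, every $f$ with $\|f-h\|_\infty\le\eta/2$ fits. We work on this event.

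The Bernstein polynomials of $h^{(k)}$ converge uniformly to $h^{(k)}$, and their H\"older constants do not exceed that of $h^{(k)}$ (couple the binomial variables monotonically and use Jensen's inequality). Integrating $k$ times and slightly changing the coefficients, we obtain a polynomial $f$ with rational coefficients that fits and has $|f|_\beta\le L+1$. For large $n$ this implies $\hat\beta\ge\beta'=\beta-1/n>k$. Hence $e=\tilde h-h$ satisfies
$$
|e|_{\beta'}\le2\log n,\qquad\Bigl|\int_Ie\Bigr|\le2\eta|I|^{1/2}\quad\text{for all $I$ in \eqref{eq:fit}}.
$$

Take $K=\lceil n^{1/(2\beta+1)}\rceil$ and $w=1/K$, and note that $w^{\beta'}\le2w^\beta$. Given $x\in[0,1]$, choose $k+1$ adjacent intervals of length $w$ from \eqref{eq:fit} whose closures cover $x$. Let $P$ be the Taylor polynomial of degree $k$ of $e$ at $x$. On these intervals $|e-P|\le Cw^\beta\log n$. So the $k+1$ averages of $P$ over them are bounded in absolute value by
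$$
C\bigl(w^\beta\log n+\eta w^{-1/2}\bigr)\le C(\log n)^{3/2}w^\beta.
$$
A polynomial of degree at most $k$ for which these averages vanish has $k+1$ zeros, and so is zero. By rescaling and equivalence of norms in finite dimension, $|e^{(j)}(x)|=|P^{(j)}(x)|\le C(\log n)^{3/2}w^{\beta-j}$ for $0\le j\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
We first move to a hazard that is constant on an interval. Let $\xi$ be the common zero and $p$ the smallest integer larger than $\beta$. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The function
$$
h_1(x)=h_0(x)-\int_0^xh_0'(t)\chi((t-\xi)/a)\,dt
$$
is positive and nondecreasing, and it is constant on $I=[\xi-a,\xi+a]\cap[0,1]$. For $|t-\xi|\le2a$ and $1\le j\le p$ we have $h_0^{(j)}(t)=O(a^{p-j})$. By Leibniz' rule the $j$th derivative of $h_1-h_0$ is $O(a^{p-j})$ for $0\le j\le p$, and so $|h_1-h_0|_\beta=O(a^{p-\beta})$. Fix $a>0$ such that $h_1$ lies in the (open) ball.

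Let $\theta=n^{-\gamma'}$, where $\beta/(2\beta+1)<\gamma'<\gamma$. Divide $I$ into $K$ cells $[x_j,x_j+w]$, with $w\asymp n^{-1/(2\beta+1)}$. Then $\theta=o(w^\beta)$, and $nw\theta^2=O(n^{-\epsilon})$ for some $\epsilon>0$. Let $\varphi$ be smooth with support in $(0,1)$, such that $|\varphi''|\le1$ everywhere and $\varphi''=-1$ on some interval. Put $h_2(x)=h_1(x)+\theta x/w$. For $v\in[-2,2]^K$, multiply the survival function of $h_2$ on the $j$th cell by $1-v_j\theta w\varphi(t)$, where $t=(x-x_j)/w$. The resulting hazard $h_v$ equals $h_2$ outside $I$. On the $j$th cell,
$$
h_v(x)=h_2(x)+\frac{v_j\theta\varphi'(t)}{1-v_j\theta w\varphi(t)},\qquad
h_v'(x)=\frac\theta w\bigl\{1+v_j\varphi''(t)+o(1)\bigr\},
$$
uniformly in $x$ and $v$. Since $|h_v-h_1|_\beta=O(\theta w^{-\beta})$, all $h_v$ lie in the ball for large $n$. If all $|v_j|\le\tfrac12$, then $h_v\in\cM$. If a fixed positive fraction of the $v_j$ equals $2$, then \eqref{eq:slope} gives $d(h_v)^2\ge cKw\theta^2$, so that $d(h_v)\ge n^{-\gamma}$ for large $n$.

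Fix an integer $Q>2/\epsilon$. Let $\nu_0$ be the uniform distribution on $[-\tfrac12,\tfrac12]$, and let $R$ be the polynomial of degree at most $Q$ with $\int Rf\,d\nu_0=f(2)$ for all polynomials $f$ of degree at most $Q$. For a sufficiently small fixed $b>0$,
$$
\nu_1=(1-bR)\,\nu_0+b\,\delta_2
$$
is a probability measure with the same first $Q$ moments as $\nu_0$; here $\delta_2$ is the point mass at $2$. For $i=0,1$, let $\bar P_i$ be the law of $(X_1\wedge1,\dots,X_n\wedge1)$ when the $v_j$ are first drawn independently from $\nu_i$. We show that $\|\bar P_1-\bar P_0\|_1\to0$.

The cell probabilities, and the distribution outside $I$, do not depend on $v$. Condition on which observations fall in which cell, and on the observations outside $I$. With probability tending to one, all cell counts satisfy $n_j\le Cnw$. The cells are conditionally independent. Given $v_j$, the observations in cell $j$ are independent with density $f_j(1+v_j\zeta_j)$, where $f_j$ is their conditional density under $h_2$ and
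$$
\zeta_j(x)=\theta\varphi'(t)/h_2(x)-\theta w\varphi(t),\qquad\int\zeta_jf_j=0,\qquad\tau_j=\int\zeta_j^2f_j\le C\theta^2.
$$
Put $\nu=\nu_1-\nu_0$. By the Cauchy--Schwarz inequality, the squared $L_1$-distance between the two mixtures in cell $j$ is at most
\begin{align*}
\iint(1+uu'\tau_j)^{n_j}\,d\nu(u)\,d\nu(u')
&=\sum_{i>Q}\binom{n_j}i\tau_j^i\Bigl(\int u^i\,d\nu(u)\Bigr)^2\\
&\le4\sum_{i>Q}\frac{(4n_j\tau_j)^i}{i!}=O(n^{-\epsilon Q}).
\end{align*}
Summing the distances over the $K\le n$ cells gives $\|\bar P_1-\bar P_0\|_1\le O(n^{1-\epsilon Q/2})+o(1)\to0$.

Independent censoring cannot increase this distance. Under the prior $\nu_0^K$ all hazards $h_v$ lie in $\cM$, so the average power of $\phi_n$ under $\nu_1^K$ is at most $\alpha+o(1)$. With $\nu_1^K$-probability tending to one, at least $bK/2$ of the $v_j$ equal $2$. For at least one such $v$ the power is therefore at most $\alpha+o(1)$, and we take $h_n=h_v$.
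\end{proof}

\begin{thebibliography}{99}

\bibitem{ABD} \textsc{Akakpo, N., Balabdaoui, F.} and \textsc{Durot, C.} (2014). Testing monotonicity via local least concave majorants. \textit{Bernoulli} \textbf{20} 514--544.

\bibitem{BHL} \textsc{Baraud, Y., Huet, S.} and \textsc{Laurent, B.} (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. \textit{The Annals of Statistics} \textbf{33} 214--257.

\bibitem{Bickel} \textsc{Bickel, P.J.} (1982). On adaptive estimation. \textit{The Annals of Statistics} \textbf{10} 647--671.

\bibitem{BD} \textsc{Bickel, P.J.} and \textsc{Doksum, K.A.} (1969). Tests for monotone failure rate based on normalized spacings. \textit{The Annals of Mathematical Statistics} \textbf{40} 1216--1235.

\bibitem{Bremaud} \textsc{Br\'emaud, P.} (1981). \textit{Point Processes and Queues: Martingale Dynamics}. Springer, New York.

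\bibitem{Chet} \textsc{Chetverikov, D.} (2019). Testing regression monotonicity in econometric models. \textit{Econometric Theory} \textbf{35} 729--776.

\bibitem{CSV} \textsc{Clements, R.A., Schoenberg, F.P.} and \textsc{Veen, A.} (2012). Evaluation of space-time point process models using super-thinning. \textit{Environmetrics} \textbf{23} 606--616.

\bibitem{Cox} \textsc{Cox, D.R.} (1975). A note on data-splitting for the evaluation of significance levels. \textit{Biometrika} \textbf{62} 441--444.

\bibitem{DKM} \textsc{Davies, P.L., Kovac, A.} and \textsc{Meise, M.} (2009). Nonparametric regression, confidence regions and regularization. \textit{The Annals of Statistics} \textbf{37} 2597--2625.

\bibitem{DS} \textsc{D\"umbgen, L.} and \textsc{Spokoiny, V.G.} (2001). Multiscale testing of qualitative hypotheses. \textit{The Annals of Statistics} \textbf{29} 124--152.

\bibitem{DW} \textsc{D\"umbgen, L.} and \textsc{Walther, G.} (2008). Multiscale inference about a density. \textit{The Annals of Statistics} \textbf{36} 1758--1785.

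\bibitem{Durot} \textsc{Durot, C.} (2008). Testing convexity or concavity of a cumulated hazard rate. \textit{IEEE Transactions on Reliability} \textbf{57} 465--473.

\bibitem{vdG} \textsc{Geer, S. van de} (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \textit{The Annals of Statistics} \textbf{23} 1779--1801.

\bibitem{GH} \textsc{Gijbels, I.} and \textsc{Heckman, N.} (2004). Nonparametric testing for a monotone hazard function via normalized spacings. \textit{Journal of Nonparametric Statistics} \textbf{16} 463--478.

\bibitem{GJN} \textsc{Goldenshluger, A., Juditsky, A.} and \textsc{Nemirovski, A.} (2015). Hypothesis testing by convex optimization. \textit{Electronic Journal of Statistics} \textbf{9} 1645--1712.

\bibitem{GJiso} \textsc{Groeneboom, P.} and \textsc{Jongbloed, G.} (2010). Generalized continuous isotonic regression. \textit{Statistics and Probability Letters} \textbf{80} 248--253.

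\bibitem{GJtest} \textsc{Groeneboom, P.} and \textsc{Jongbloed, G.} (2011). Isotonic $L_2$-projection test for local monotonicity of a hazard. arXiv:1101.3306.

\bibitem{GJ} \textsc{Groeneboom, P.} and \textsc{Jongbloed, G.} (2011). Smooth and non-smooth estimates of a monotone hazard. arXiv:1102.3999.

\bibitem{HvK} \textsc{Hall, P.} and \textsc{Van Keilegom, I.} (2005). Testing for monotone increasing hazard rate. \textit{The Annals of Statistics} \textbf{33} 1109--1137.

\bibitem{JN} \textsc{Juditsky, A.} and \textsc{Nemirovski, A.} (2002). On nonparametric tests of positivity/monotonicity/convexity. \textit{The Annals of Statistics} \textbf{30} 498--527.

\bibitem{LNS} \textsc{Lepski, O., Nemirovski, A.} and \textsc{Spokoiny, V.} (1999). On estimation of the $L_r$ norm of a regression function. \textit{Probability Theory and Related Fields} \textbf{113} 221--253.

\bibitem{LKSS} \textsc{Lundborg, A.R., Kim, I., Shah, R.D.} and \textsc{Samworth, R.J.} (2024). The projected covariance measure for assumption-lean variable significance testing. \textit{The Annals of Statistics} \textbf{52} 2851--2878.

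\bibitem{Massart} \textsc{Massart, P.} (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{The Annals of Probability} \textbf{18} 1269--1283.

\bibitem{Michel} \textsc{Michel, R.} (1993). On Berry--Esseen results for the compound Poisson distribution. \textit{Insurance: Mathematics and Economics} \textbf{13} 35--37.

\bibitem{Nem} \textsc{Nemirovski, A.} (1985). Nonparametric estimation of smooth regression functions. \textit{Soviet Journal of Computer and Systems Sciences} \textbf{23} 1--11.

\bibitem{PP} \textsc{Proschan, F.} and \textsc{Pyke, R.} (1967). Tests for monotone failure rate. \textit{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability} \textbf{3} 293--312.

\bibitem{WR} \textsc{Wang, H.} and \textsc{Ramdas, A.} (2026). E-values and sequential power-one tests for monotonicity and unimodality. arXiv:2604.20612.

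\end{thebibliography}
\end{document}
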